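\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\argmin}{argmin}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{qc}{Assumption QC($c$)}
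\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Bilevel gradient methods under a Morse--Bott qualification:\\ a sharp rule for the number of inner steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The single-step multi-step bilevel gradient method differentiates $k_\ell$ warm-started lower-level gradient steps in order to make its $\ell$-th upper-level step. Bolte, L\^e, Pauwels and Vaiter proved that it reaches approximate stationarity on semi-algebraic problems whose lower-level critical points are all nondegenerate. We allow manifolds of lower-level minimizers, remove semi-algebraicity, and impose the qualification on a single sublevel set. With small constant step sizes, the distance to the stationary set tends to zero when $\sum_\ell\rho^{2k_\ell}<\infty$, where $\rho$ is the local rate of the inner method. This condition is sharp: on one semi-algebraic Morse--Bott problem, every nondecreasing schedule that violates it produces oscillations of fixed amplitude. In particular, the Morse--Bott extension suggested by those authors holds with logarithmically many inner steps, and fails with any fixed number of them.
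\end{abstract}

\section{Introduction}

Hyperparameter tuning, data reweighting and meta-learning all optimize a criterion that depends on the outcome of a training procedure. Their common model is the bilevel problem
\begin{equation}\tag{BL}
\min_{x\in\RR^n,\,y\in\RR^m} f(x,y)\qquad\text{s.t.}\quad y\in\argmin g(x,\cdot).
\end{equation}
A standard way to attack it is to run $k$ gradient steps on $g_x:=g(x,\cdot)$ from the previous value of $y$, differentiate through them, and update $x$ once.

Bolte, L\^e, Pauwels and Vaiter \cite{BLPV} analyze this scheme for nonconvex $g_x$. They assume that the data are semi-algebraic and that every $g_x$ is a Morse function, along with some growth and boundedness conditions. The local minimizers then form finitely many smooth branches $y^{(i)}(x)$. Their main result \cite[Theorem 4.2]{BLPV} is the following. Given $\epsilon,\Delta>0$, there is a $k$ such that, with probability $1-\Delta$ over the initialization and in the limit of small outer steps, the iterates end within a power of $\epsilon$ of the critical set of one value function $f(x,y^{(i)}(x))$. They suggest that the theorem should extend to the parametric Morse--Bott functions of \cite{AM}, and they propose relaxing semi-algebraicity as a further question. We address both points.

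\subsection{A weaker qualification and a sharp convergence criterion}

\paragraph{Morse--Bott qualification on a sublevel set:}
Our condition bears only on the second-order critical points of the lower level at which $f\le c$. These points may form manifolds, as happens in the presence of continuous symmetries. No nondegeneracy is required at strict saddles, and bifurcations may occur above the level $c$.

\paragraph{Convergence of the single-step multi-step method:}
When minimizers are not isolated, the point selected by a warm start depends on the whole path of $x$. In general there is then no value function on which the algorithm performs inexact gradient descent. We work instead on the manifold of lower-level minimizers. Theorem~\ref{th:main} gives an $O(\epsilon^{-2}\log(1/\epsilon))$ bound on the total number of inner steps. It also gives exact asymptotic stationarity, with constant step sizes, if
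\begin{equation}\label{eq:crit}
\sum_{\ell\ge0}\rho^{2k_\ell}<\infty .
\end{equation}
In the setting of \cite{BLPV} we recover their theorem with stronger conclusions (Corollary~\ref{cor:morse}).

\paragraph{Necessity of logarithmically many inner steps:}
For semi-algebraic Morse problems, a small error in the hypergradient has a small effect in the long run. This is false for Morse--Bott problems. A loop in $x$ can displace $y$ along the set of minimizers, and an arbitrarily small bias can make these displacements accumulate. Theorem~\ref{th:sharp} exhibits a problem on which \eqref{eq:crit} is necessary and sufficient among nondecreasing schedules. For $k_\ell=\lceil\gamma\log(\ell+2)\rceil$, the exact worst-case condition is therefore
\[
\gamma>\frac1{2\log(1/\rho)} .
\]

\subsection{Related work}

For strongly convex lower levels, the rates of warm-started unrolling and its bias at fixed depth are studied in \cite{JYL,JLLY}. That warm starts retain a memory of the past in overparameterized problems was observed in \cite{Vicol}.

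Apart from \cite{BLPV}, the closest work is that of Arbel and Mairal \cite{AM}. The parametric Morse--Bott property, the pseudo-inverse hypergradient and the notion of stationarity used below are theirs. Their analysis of unrolling \cite[Proposition 3]{AM} describes the limit of the iterates under the assumption that it exists. They also propose a bias correction based on an additional linear solve.

Other guarantees concern different algorithms or different targets. Under global Polyak--\L{}ojasiewicz conditions, complexities of order $\epsilon^{-2}$, up to logarithms, are known for an implicit differentiation method \cite{XLC} and for a penalty method \cite{CXZ}. Masiha et al.\ \cite{MSKH} treat manifolds of minimizers by sampling an optimistic solution, assumed unique and nondegenerate. Zhang et al.\ \cite{ZYVBL} need no Morse-type condition and control a regularized hypergradient, using perturbed gradient descent and linear solves. Zhang and Razaviyayn \cite{ZR} bound the cost of finding stationary points of the unrolled surrogate with a fixed inner initialization. These results do not describe the warm-started method on Morse--Bott problems.

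Two further sources of ideas are used. The treatment of persistent and decaying gradient errors through critical values and \L{}ojasiewicz inequalities follows \cite{TD,BLMP,Tadic}. Our limiting dynamics is a horizontal gradient flow, and Dinh, Kurdyka and Orro \cite{DKO} showed that the \L{}ojasiewicz gradient inequality can fail for such flows. Our counterexample rests on a related failure, that of Sard's property. Its lower level is built from the classical geometric phase of the Hopf fibration \cite{Berry,Simon}.

\section{The problem setting and the algorithm}

The following assumption is in force throughout.

\begin{assumption}[Regularity]\label{as:reg}
The function $f$ is $C^2$ and $g$ is $C^3$. Each $\nabla g_x$ is $L_g$-Lipschitz, and the inner step size satisfies $0<\alpha_gL_g<1$.
\end{assumption}

Let $\cA(x,y)=y-\alpha_g\nabla_yg(x,y)$, and let $\cA^k(x,\cdot)$ be the $k$-th iterate of $\cA(x,\cdot)$. Put
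\[
\varphi^k(x,y)=f(x,\cA^k(x,y)),\qquad P(x,y)=\lim_{k\to\infty}\cA^k(x,y)\quad\text{when the limit exists.}
\]
A \emph{schedule} is a sequence $(k_\ell)_{\ell\ge0}$ of positive integers. Given a schedule and an outer step size $\alpha_f>0$, the method is
\begin{equation}\tag{SMBG}\label{smbg}
y_{\ell+1}=\cA^{k_\ell}(x_\ell,y_\ell),\qquad
x_{\ell+1}=x_\ell-\alpha_f\nabla_x\varphi^{k_\ell}(x_\ell,y_\ell).
\end{equation}
Constant schedules give exactly the algorithm of \cite{BLPV}.

We write $H=\nabla^2_{yy}g\in\RR^{m\times m}$ and $B=\partial_x\nabla_yg\in\RR^{m\times n}$. The first-order and second-order critical points of the lower level form the closed sets
\[
\cC=\{z=(x,y):\nabla_yg(z)=0\},\qquad \cS=\{z\in\cC:H(z)\succeq0\}.
\]

\section{Morse--Bott qualification and the inner gradient method}

\subsection{The qualification condition}

\begin{definition}[Morse--Bott points, after \cite{AM}]
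A point $z\in\cC$ is \emph{Morse--Bott} if, near $z$, the set $\cC$ is a $C^2$ submanifold of dimension $n+\dim\ker H(z)$. We denote by $\cM$ the set of Morse--Bott points that belong to $\cS$.
\end{definition}

\begin{qc}
The set $\cK=\{z\in\cS:f(z)\le c\}$ is compact and contained in $\cM$.
\end{qc}

\begin{example}\label{ex:qc}
Suppose that $x\rightrightarrows\crit g_x$ is locally bounded and that $\inf_yf(x,y)\to\infty$ as $\|x\|\to\infty$. Then $\cK$ is compact for every $c$.

(a) Critical points with invertible $H$ are Morse--Bott, by the implicit function theorem. Hence the hypotheses of \cite[Theorem 4.2]{BLPV} imply QC($c$) for every $c$.

(b) If $g$ is parametric Morse--Bott in the sense of \cite{AM}, then QC($c$) holds for every $c$.

(c) For an arbitrary $g$, QC($c$) holds whenever $c<\inf_{\cS\setminus\cM}f$. This applies to the piecewise parametric Morse functions of \cite{BLPV}, below the lowest value of $f$ at a degenerate point of $\cS$.
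\end{example}

\subsection{Structure of the minimizers and stationary points}

Let $H^\dagger$ be the Moore--Penrose inverse of $H$. On $\cM$ define
\[
J=-H^\dagger B,\qquad G=\nabla_xf+J^\top\nabla_yf,\qquad \cZ=\{z\in\cM:G(z)=0\}.
\]
The next facts are essentially in \cite{AM}. We include a proof because our assumption is local.

\begin{proposition}[Geometry of $\cM$]\label{prop:geom}
The set $\cM$ is open in $\cC$. On $\cM$, the rank of $H$ is locally constant, $B=-HJ$, and the maps $J,G$ are $C^1$. At $z=(x,y)\in\cM$, every vector $(\xi,J(z)\xi)$ is tangent to $\cM$. Near $y$, the set $\crit g_x$ is a submanifold whose tangent space at $y$ is $\ker H(z)$.
\end{proposition}

\begin{proof}
Let $z\in\cM$, let $d=\dim\ker H(z)$, and let $z'\in\cC$ be close to $z$. The tangent space $T_{z'}\cC$ has dimension $n+d$ and lies in the kernel of $[B\ H](z')$. Therefore
\[
m-d\le\rank H(z')\le\rank[B\ H](z')\le m-d,
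\]
where the first inequality holds because $m-d$ eigenvalues of $H$ stay positive. It follows that $H(z')\succeq0$, that $z'\in\cM$, that $\range B(z')\subset\range H(z')$, and that $T_{z'}\cC=\ker[B\ H](z')$.

The pseudo-inverse is smooth on matrices of fixed rank, so $J$ and $G$ are $C^1$. The range inclusion gives $B+HJ=0$, so $(\xi,J\xi)$ is tangent. Hence $(x,y)\mapsto x$ is a submersion on $\cM$, and its fibers have tangent space $\ker H$.
\end{proof}

We call $\cZ$ the \emph{stationary set}. The equation $G=0$ is the equilibrium condition of \cite{AM}. Since $\langle G,\xi\rangle$ is the derivative of $f$ along $(\xi,J\xi)$, every local minimizer of $f$ on $\cM$ is stationary. On a nondegenerate branch $y^{(i)}$, the vector $G$ is the gradient of $x\mapsto f(x,y^{(i)}(x))$, so this notion agrees with that of \cite{BLPV}.

Under QC($c$), Proposition~\ref{prop:geom} and compactness give a lower bound $\mu\in(0,L_g]$ for the nonzero eigenvalues of $H$ on $\cK$. We fix any such bound and set
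\[
\rho=1-\alpha_g\mu\in(0,1),\qquad q=(1+\rho)/2 .
\]

\subsection{The inner gradient method near the minimizers}

\paragraph{Typical initializations.}
Define the basin
\[
\cB(c)=\{(x,y):P(x,y)\text{ exists},\ (x,P(x,y))\in\cS,\ f(x,P(x,y))<c\}.
\]

\begin{proposition}[Almost every point lies in a basin]\label{prop:ae}
Suppose that each $g_x$ is coercive and has the Kurdyka--\L{}ojasiewicz (KL) property; for the latter it suffices that $g_x$ be semi-algebraic, analytic or Morse--Bott. Then $\bigcup_c\cB(c)$ has full Lebesgue measure.
\end{proposition}

\begin{proof}
As in \cite{BLPV}, we use two known results on gradient descent with step size below $1/L_g$. Bounded sequences on a KL function converge to a critical point \cite[Theorem 3.2]{ABS}. The initial points whose limit has a negative Hessian eigenvalue form a null set, even if critical points are not isolated \cite{PP}. Coercivity gives boundedness, and Fubini's theorem concludes.
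\end{proof}

\paragraph{Estimates that are uniform in the number of steps.}
Let $e(x,y)=\dist(y,\crit g_x)$. From now on, $C$ and the constants in $O(\cdot)$ may change from line to line. Unless stated otherwise, they do not depend on $\alpha_f$, on the schedule or on iteration indices.

\begin{lemma}[Inner estimates]\label{lem:tube}
Assume QC($c$). There is $r>0$ such that the following hold for all $(x,y)$ in $\cT=\{z:\dist(z,\cK)\le r\}$ and all $k\ge0$, with $e=e(x,y)$.
\begin{enumerate}
\item[(a)] The limit $p=P(x,y)$ exists, $(x,p)\in\cM$, and
\[
e\le C\dist((x,y),\cK),\qquad e(x,\cA^k(x,y))\le q^ke,\qquad\|\cA^k(x,y)-p\|\le Cq^ke .
\]
\item[(b)] If $\|\xi\|\le r$ and $(x+\xi,y)\in\cT$, then
\[
e(x+\xi,y)\le e+C\|\xi\|,\qquad \|P(x+\xi,y)-p-J(x,p)\xi\|\le C(e^2+\|\xi\|^2).
\]
\item[(c)] The Jacobian of $\cA^k$ at $(x,y)$ has norm at most $C$. If $(x,p)\in\cK$, then
\[
\|\nabla_x\varphi^k(x,y)-G(x,p)\|\le C(\rho^k+e).
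\]
\end{enumerate}
\end{lemma}

\begin{proof}
For small $r_1>0$, the set $\cN=\{z\in\cC:\dist(z,\cK)\le2r_1\}$ is a compact subset of $\cM$ on which the nonzero eigenvalues of $H$ are at least $3\mu/4$.

Let $(x,w)\in\cC$ be within $r_1$ of $\cK$, and let $\xi$ be small. Follow the tangent vector field $z\mapsto(\xi,J(z)\xi)$ from $(x,w)$ for unit time. Its speed on $\cN$ is $O(\|\xi\|)$, so the curve stays in $\cN$. It ends at a point $(x+\xi,w')\in\cC$ with $\|w'-w\|\le C\|\xi\|$. This proves the first inequalities of (a) and (b) near $\cK$.

\textbf{Proof of (a).} Let $(x,w)$ lie in a small fixed neighborhood of $\cK$, and let $\bar w$ be a point of $\crit g_x$ nearest to $w$. Then $(x,\bar w)\in\cN$, and $w-\bar w$ is orthogonal to $\ker H(x,\bar w)$ by Proposition~\ref{prop:geom}. We have
\[
\cA(x,w)-\bar w=(I-\alpha_gH(x,\bar w))(w-\bar w)+O(\|w-\bar w\|^2).
\]
Since $1-3\alpha_g\mu/4<q$, this gives $e(x,\cA(x,w))\le q\,e(x,w)$. Moreover $\|\cA(x,w)-w\|\le e(x,w)$, because $\alpha_gL_g<1$. While it remains in the neighborhood, a sequence started in $\cT$ thus travels at most $e/(1-q)\le Cr$. For small $r$ it never leaves the neighborhood, and (a) follows.

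\textbf{Proof of (b).} In the rest of the proof, $H,B,J$ are evaluated at $(x,p)$. Let $\Pi$ be the orthogonal projector onto $\ker H$. Put $p'=P(x+\xi,y)$, $w_j=\cA^j(x+\xi,y)$ and $\eta=e+\|\xi\|$. By (a), we have $\|w_j-p'\|\le Cq^j\eta$ and $\|p'-p\|\le C\eta$. Hence
\[
\nabla_yg(x+\xi,w_j)=(H+O(\eta))(w_j-p'),\qquad\text{so}\qquad\|\Pi\nabla_yg(x+\xi,w_j)\|\le Cq^j\eta^2 .
\]
Summing the gradient steps gives $\Pi(p'-y)=O(\eta^2)$. The case $\xi=0$ gives $\Pi(p-y)=O(\eta^2)$. Thus $\Pi(p'-p)=O(\eta^2)$. For the other component, apply $H^\dagger$ to
\[
0=\nabla_yg(x+\xi,p')=B\xi+H(p'-p)+O(\eta^2).
\]
We obtain $(I-\Pi)(p'-p)=J\xi+O(\eta^2)$, as required.

\textbf{Proof of (c).} Let $T=I-\alpha_gH$, so that $\|T\|\le1$. Along the sequence $\cA^j(x,y)$, the matrices $T_j=I-\alpha_gH(x,\cA^j(x,y))$ and $B_j=B(x,\cA^j(x,y))$ differ from $T$ and $B$ by $O(q^je)$. Therefore $\|\partial_y\cA^k\|\le\prod_j(1+Cq^je)\le C$.

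The derivative $D_j=\partial_x\cA^j(x,y)$ satisfies $D_0=0$ and $D_{j+1}=T_jD_j-\alpha_gB_j$. Since $B=-HJ$, the bounded sequence $\bar D_j=(I-T^j)J$ satisfies $\bar D_0=0$ and $\bar D_{j+1}=T\bar D_j-\alpha_gB$. Consequently
\[
\|D_{j+1}-\bar D_{j+1}\|\le(1+Cq^je)\|D_j-\bar D_j\|+Cq^je,
\]
and $\|D_k-\bar D_k\|\le Ce$ for all $k$. If $(x,p)\in\cK$, then $\|T^kJ\|\le C\rho^k$, because $\range J\subset\range H$. It remains to insert these bounds and (a) in
$\nabla_x\varphi^k=\nabla_xf(x,\cA^k)+D_k^\top\nabla_yf(x,\cA^k)$.
\end{proof}

\section{Convergence under the Morse--Bott qualification}

\subsection{Main convergence theorem}

Along the iterates of \eqref{smbg}, write $p_\ell=P(x_\ell,y_\ell)$ and $z_\ell=(x_\ell,p_\ell)$. When $z_\ell\in\cM$, we measure the error at both levels by the residual
\[
R_\ell=\|G(z_\ell)\|+\|y_\ell-p_\ell\| .
\]

\begin{theorem}[Convergence of SMBG]\label{th:main}
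Let Assumption~\ref{as:reg} and QC($c$) hold, and let $c_0<c$. There is a constant $C$ with the following property. For every compact set $Q\subset\cB(c_0)$ there are $\bar\alpha>0$ and $\ell_0\in\mathbb N$ such that the statements below hold for all $(x_0,y_0)\in Q$, all $\alpha_f\in(0,\bar\alpha]$ and all schedules.
\begin{enumerate}
\item[(i)] If $L>\ell_0$ and $C\alpha_f\sum_{\ell<L}\rho^{2k_\ell}\le1$, then $z_\ell\in\cK$ for $\ell_0\le\ell\le L$, and
\[
\sum_{\ell=\ell_0}^{L-1}R_\ell^2\le\frac C{\alpha_f}.
\]
\item[(ii)] Suppose that \eqref{eq:crit} holds and that $\alpha_f$ is so small that $C\alpha_f\sum_{\ell\ge0}\rho^{2k_\ell}\le1$. Then the iterates are bounded, $f(x_\ell,y_\ell)$ converges, and
\[
\lim_{\ell\to\infty}\dist\big((x_\ell,y_\ell),\cZ\cap\cK\big)=0 .
\]
\item[(iii)] Suppose that $f(\cZ\cap\cK)$ has empty interior. There are an integer $K$ and a sequence $\delta_k\to0$, independent of $Q$, $\alpha_f$ and the schedule, such that the following holds. If $k_\ell\ge K$ for all $\ell$, then $z_\ell\in\cK$ for all $\ell\ge\ell_0$, and
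\[
\limsup_{\ell\to\infty}R_\ell\le\delta_k\qquad\text{for every integer }k\text{ with }K\le k\le\liminf_\ell k_\ell .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Fix $\alpha_f$. In (i), take $L=\ell_0+\lceil C/(\alpha_f\epsilon^2)\rceil$ and the smallest constant $k$ with $C\alpha_fL\rho^{2k}\le1$. Then some iterate has $R_\ell\le\epsilon$ after $O(\epsilon^{-2}\log(1/\epsilon))$ inner steps in total.

Any schedule with $k_\ell/\log\ell\to\infty$ satisfies \eqref{eq:crit} for every $\rho$. Suppose that QC($c$) holds for all $c$ and that Proposition~\ref{prop:ae} applies. One such schedule then gives $\dist((x_\ell,y_\ell),\cZ)\to0$ for almost every initialization, as soon as $\alpha_f$ is below a threshold depending on that initialization.

When $H\succ0$ on $\cK$, the hypothesis of (iii) follows from Sard's theorem if $f\in C^n$ and $g\in C^{n+1}$. In that nondegenerate case it is automatic for $n\le2$.
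\end{remark}

We now specialize to the hypotheses of \cite[Theorem 4.2]{BLPV}. In addition to Assumption~\ref{as:reg}, these are:
\begin{quote}
(M) The functions $f,g$ are semi-algebraic, each $g_x$ is coercive and Morse, $x\rightrightarrows\crit g_x$ is locally bounded, and $f-\lambda\|x\|^2$ is bounded below for some $\lambda>0$.
\end{quote}
Under (M), the set $\cS$ is the disjoint union of the graphs of finitely many semi-algebraic $C^2$ maps $y^{(i)}:\RR^n\to\RR^m$ \cite[Proposition 3.6]{BLPV}.

\begin{corollary}[The semi-algebraic Morse case]\label{cor:morse}
Assume (M) and let $X\subset\RR^n$ be bounded. There are $K,C,\tau>0$ and $\rho\in(0,1)$ such that the following holds for almost every $(x_0,y_0)\in X\times\RR^m$, all small enough $\alpha_f$, and all schedules with $k_\ell\ge K$. Let $y^{(i)}$ be the branch through $(x_0,P(x_0,y_0))$, and put $\varphi(x)=f(x,y^{(i)}(x))$.
\begin{enumerate}
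\item[(i)] If $k_\ell\equiv k$, then
\[
\limsup_{\ell\to\infty}\|\nabla\varphi(x_\ell)\|\le C\rho^{k/2},\qquad\limsup_{\ell\to\infty}\dist(x_\ell,\crit\varphi)\le C\rho^{\tau k}.
\]
\item[(ii)] If $\rho^{k_\ell}=O(\ell^{-\beta})$ for some $\beta>1$, then $(x_\ell,y_\ell)$ converges to a point $(x^\star,y^{(i)}(x^\star))$ with $\nabla\varphi(x^\star)=0$.
\end{enumerate}
\end{corollary}

These statements compare with \cite[Theorem 4.2]{BLPV} as follows.
\begin{enumerate}
\item That theorem follows from Corollary~\ref{cor:morse}(i). Choose $X$ of probability at least $1-\Delta$, and choose $k$ with $C\rho^{k/2}<\epsilon$. The iterates are then eventually $\epsilon$-critical, and no limit $\alpha_f\to0$ is taken.
\item In \cite{BLPV}, the first inner loop alone must escape the saddles, so $k$ depends on $\Delta$ even for bounded initializations. Here the escape is spread over several outer iterations. If $x_0$ is bounded, one value $k=O(\log(1/\epsilon))$ works almost surely. The threshold on $\alpha_f$ does depend on the initialization.
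\item Parts (i) and (ii) of Theorem~\ref{th:main} need neither isolated minimizers nor semi-algebraicity. Unlike \cite[Proposition 3]{AM}, they make no assumption on the sequence of outer iterates.
\end{enumerate}

\subsection{A descent inequality without a value function}

We abbreviate
\[
\alpha=\alpha_f,\qquad d_\ell=\nabla_x\varphi^{k_\ell}(x_\ell,y_\ell),\qquad e_\ell=e(x_\ell,y_\ell),\qquad G_\ell=G(z_\ell).
\]
For constants $b,r_0>0$ to be chosen, define on $\cT$
\[
V(x,y)=f(x,P(x,y))+b\,e(x,y)^2,
\]
and write $V_\ell=V(x_\ell,y_\ell)$. A point of $\cT$ is called \emph{admissible} if $e\le r_0$ and $V\le c$ at that point.

\begin{lemma}[One outer step]\label{lem:step}
Assume QC($c$). There are $b,C_0>0$ and, for every small enough $r_0$, a number $\alpha_0\in(0,1]$ with the following property. If $\alpha\le\alpha_0$ and $(x_\ell,y_\ell)$ is admissible, then $z_\ell\in\cK$, $(x_{\ell+1},y_{\ell+1})\in\cT$, $e_{\ell+1}\le r_0$, and
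\begin{align}
V_{\ell+1}+\tfrac\alpha4\big(\|G_\ell\|^2+\|d_\ell\|^2\big)+e_\ell^2&\le V_\ell+C_0\alpha\rho^{2k_\ell},\label{eq:descent}\\
\|z_{\ell+1}-z_\ell\|&\le C\big(\alpha\|d_\ell\|+e_\ell^2\big).\label{eq:move}
\end{align}
\end{lemma}

\begin{proof}
We have $z_\ell\in\cM$ and $f(z_\ell)\le V_\ell\le c$, so $z_\ell\in\cK$. By Lemma~\ref{lem:tube}(c),
\begin{equation}\label{eq:bias}
\|d_\ell-G_\ell\|\le C(\rho^{k_\ell}+e_\ell),
\end{equation}
and in particular $\|d_\ell\|\le C$. The points $(x_\ell,y_{\ell+1})$ and $(x_{\ell+1},y_{\ell+1})$ are within $C(r_0+\alpha)$ of $z_\ell$. They lie in $\cT$ when $r_0$ and $\alpha_0$ are small.

Note that $P(x_\ell,y_{\ell+1})=p_\ell$ and $e(x_\ell,y_{\ell+1})\le qe_\ell$. Lemma~\ref{lem:tube}(b), applied at $(x_\ell,y_{\ell+1})$ with $\xi=-\alpha d_\ell$, yields
\[
e_{\ell+1}\le qe_\ell+C\alpha\|d_\ell\|,\qquad
z_{\ell+1}-z_\ell=-\alpha\big(d_\ell,J(z_\ell)d_\ell\big)+O(e_\ell^2+\alpha^2\|d_\ell\|^2).
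\]
The first relation gives $e_{\ell+1}\le r_0$ for small $\alpha_0$. By convexity of the square, it also gives
\begin{equation}\label{eq:e2}
e_{\ell+1}^2\le qe_\ell^2+C\alpha^2\|d_\ell\|^2 .
\end{equation}
The second relation gives \eqref{eq:move} and, by Taylor's formula,
\[
f(z_{\ell+1})=f(z_\ell)-\alpha\langle G_\ell,d_\ell\rangle+O(e_\ell^2+\alpha^2\|d_\ell\|^2).
\]
Using $2\langle G_\ell,d_\ell\rangle=\|G_\ell\|^2+\|d_\ell\|^2-\|d_\ell-G_\ell\|^2$ and \eqref{eq:bias}, we obtain constants $C_0,C_1$ such that
\[
f(z_{\ell+1})\le f(z_\ell)-\tfrac\alpha2\big(\|G_\ell\|^2+\|d_\ell\|^2\big)+C_0\alpha\rho^{2k_\ell}+C_1\big(e_\ell^2+\alpha^2\|d_\ell\|^2\big).
\]
Add $b$ times \eqref{eq:e2}, with $b=(C_1+1)/(1-q)$. For small $\alpha_0$, the terms in $\alpha^2\|d_\ell\|^2$ total at most $\frac\alpha4\|d_\ell\|^2$. This proves \eqref{eq:descent}.
\end{proof}

\begin{lemma}[Entry into the admissible region]\label{lem:entry}
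Assume QC($c$), let $c_0<c$, and let $Q\subset\cB(c_0)$ be compact. There are $\ell_0$ and $\bar\alpha\in(0,\alpha_0]$ such that, for all $(x_0,y_0)\in Q$, all $\alpha\le\bar\alpha$ and all schedules, some iterate of index $\ell_1\le\ell_0$ is admissible and has $V_{\ell_1}\le c_0$.
\end{lemma}

\begin{proof}
By compactness, it suffices to treat initializations near one point $(\bar x,\bar y)\in Q$. Let $\bar z=(\bar x,P(\bar x,\bar y))$. Then $\bar z\in\cK$ and $f(\bar z)<c_0$. Near $\bar z$, Lemma~\ref{lem:tube}(a) bounds both $e(x,y)$ and $\sup_k\|\cA^k(x,y)-y\|$ by $C\|(x,y)-\bar z\|$. So for any small $\eta>0$, all points within $2\eta$ of $\bar z$ are admissible with $V\le c_0$. There is also an open neighborhood $U\subset\cT$ of $\bar z$ such that $\|(x,\cA^k(x,y))-\bar z\|\le\eta$ for all $(x,y)\in U$ and $k\ge0$. Choose $\ell_0\ge1$ with $(\bar x,\cA^{\ell_0}(\bar x,\bar y))\in U$.

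Given a schedule, let $i$ be the first index with $k_0+\dots+k_i\ge\ell_0$, and put $j=k_0+\dots+k_{i-1}$. Then $i\le j<\ell_0$, so there are finitely many possible tuples $(k_0,\dots,k_{i-1})$. For each of them, $(x_i,y_i)$ is a continuous function of $(x_0,y_0,\alpha)$, equal to $(\bar x,\cA^j(\bar x,\bar y))$ at $(\bar x,\bar y,0)$.

Thus, on a neighborhood of $(\bar x,\bar y,0)$ that does not depend on the schedule, $(x_i,y_i)$ is bounded and $(x_i,\cA^{\ell_0-j}(x_i,y_i))\in U$. Since $k_i\ge\ell_0-j$, we get $\|(x_i,y_{i+1})-\bar z\|\le\eta$. Splitting the $i$-th inner loop after $\ell_0-j$ steps, the chain rule and Lemma~\ref{lem:tube}(c) bound $\|d_i\|$ independently of $k_i$. Hence $\|(x_{i+1},y_{i+1})-\bar z\|\le2\eta$ for small $\alpha$, and we take $\ell_1=i+1$.
\end{proof}

\subsection{Proofs of the convergence results}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $\bar\alpha$, $\ell_0$ and $\ell_1$ from Lemma~\ref{lem:entry}.

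\textbf{Proof of (i).} Take $C\ge C_0/(c-c_0)$. By Lemma~\ref{lem:step} and induction, the iterates of indices $\ell_1,\dots,L$ are admissible, because
\[
V_\ell\le c_0+C_0\alpha\sum_{j<L}\rho^{2k_j}\le c .
\]
Summing \eqref{eq:descent} gives
\[
\sum_{\ell=\ell_1}^{L-1}\big(\tfrac\alpha4\|G_\ell\|^2+e_\ell^2\big)\le c-\min_\cK f .
\]
Since $\|y_\ell-p_\ell\|\le Ce_\ell$ and $\alpha\le1$, the claim follows.

\textbf{Proof of (ii).} Part (i) holds for every $L$, so $z_\ell\in\cK$ for $\ell\ge\ell_0$ and $R_\ell\to0$. Compactness of $\cK$ and continuity of $G$ give boundedness and the claim on distances. The sequence $V_\ell+C_0\alpha\sum_{j\ge\ell}\rho^{2k_j}$ is nonincreasing for $\ell\ge\ell_1$ and bounded below. Hence $V_\ell$ converges, and so does $f(x_\ell,y_\ell)=V_\ell+O(e_\ell)$.

\textbf{Proof of (iii).} As $\eta\downarrow0$, the compact sets
\[
\cV_\eta=\{f(z)+t:z\in\cK,\ \|G(z)\|\le\eta,\ 0\le t\le\eta\}
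\]
decrease to $f(\cZ\cap\cK)$, which contains no nontrivial interval. Therefore the largest length $w(\eta)$ of an interval contained in $\cV_\eta$ tends to $0$.

Suppose that $(x_\ell,y_\ell)$ is admissible, $k_\ell\ge k$ and $V_{\ell+1}>V_\ell$. By \eqref{eq:descent},
\[
\|G_\ell\|^2\le4C_0\rho^{2k},\qquad e_\ell^2\le C_0\rho^{2k},\qquad V_{\ell+1}-f(z_\ell)\le(b+1)C_0\rho^{2k}.
\]
So $[V_\ell,V_{\ell+1}]\subset\cV_{C_2\rho^k}$ for a constant $C_2$. Put $w_k=w(C_2\rho^k)$. If $\ell<\ell'$ and $V_\ell<V_{\ell'}$, each level between these two values is crossed by an increasing step. It follows that
\begin{equation}\label{eq:noclimb}
V_{\ell'}\le V_\ell+w_k
\end{equation}
whenever the iterates $\ell,\dots,\ell'-1$ are admissible and use at least $k$ inner steps.

Choose $K$ with $w_K\le c-c_0$. By \eqref{eq:noclimb} and induction, all iterates from $\ell_1$ on are admissible. For $K\le k\le\liminf k_\ell$, \eqref{eq:noclimb} also gives $\limsup V_\ell-\liminf V_\ell\le w_k$.

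Now sum \eqref{eq:descent} over a window of $N=\lceil1/\alpha\rceil$ consecutive indices, noting that $1\le\alpha N\le2$. For every sufficiently late window,
\[
\sum\Big(\tfrac\alpha4\big(\|G_\ell\|^2+\|d_\ell\|^2\big)+e_\ell^2\Big)\le S^2,\qquad\text{where } S^2:=w_k+3C_0\rho^{2k}.
\]
Thus $e_\ell\le S$ throughout the window, and $\|G_\ell\|\le2S$ at one of its indices. By \eqref{eq:move} and the Cauchy--Schwarz inequality, $z_\ell$ moves by at most $C(S+S^2)\le CS$ within the window. The map $G$ is $C^1$ on a submanifold, hence Lipschitz on its compact subset $\cK$. So $R_\ell\le CS$ throughout the window. This proves (iii) with
\begin{equation}\label{eq:delta}
\delta_k=C\big(\sqrt{w_k}+\rho^k\big).\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:morse}]
Choose $c_0>\sup\{f(x,y):(x,y)\in\cS,\ x\in X\}$ and $c=c_0+1$. By Example~\ref{ex:qc} and Proposition~\ref{prop:ae}, Theorem~\ref{th:main} applies with $Q=\{(x_0,y_0)\}$ for almost every initialization in $X\times\RR^m$.

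The branches cut $\cK$ into finitely many disjoint compact sets. Take $r_0$, $\bar\alpha$ and the number $\eta$ of Lemma~\ref{lem:entry} small compared with their mutual distances. Then $z_{\ell_1}$ is on the branch $y^{(i)}$. By \eqref{eq:move}, $z_\ell$ stays on that branch while the iterates are admissible, and $G_\ell=\nabla\varphi(x_\ell)$.

A semi-algebraic $C^1$ function has finitely many critical values, so $\cV=f(\cZ\cap\cK)$ is finite. We apply the two \L{}ojasiewicz inequalities to the finitely many value functions on their compact $c$-sublevel sets. They give $\vartheta\in[1/2,1)$ and $\tau>0$ such that, on these sets,
\begin{equation}\label{eq:loja}
\dist(\varphi(x),\cV)^\vartheta\le C\|\nabla\varphi(x)\|,\qquad\dist(x,\crit\varphi)\le C\|\nabla\varphi(x)\|^{2\tau}.
\end{equation}
The first inequality implies $w_k\le C\rho^k$. Part (i) now follows from \eqref{eq:delta} and the second inequality.

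For (ii) we use the usual finite-length argument with errors, as in \cite{Tadic}. Here constants may depend on $\alpha$ and on the schedule. By the proof of Theorem~\ref{th:main}(iii), \eqref{eq:descent} holds for all $\ell\ge\ell_1$. Put
\[
s_\ell^2=\|G_\ell\|^2+\|d_\ell\|^2+e_\ell^2,\qquad t_\ell=C_0\alpha\sum_{j\ge\ell}\rho^{2k_j}=O(\ell^{1-2\beta}).
\]
Then $s_\ell\to0$ and $V_\ell\to V_\infty\in\cV$. The sequence $U_\ell=V_\ell-V_\infty+t_\ell$ tends to $0$ and satisfies $U_\ell-U_{\ell+1}\ge\alpha s_\ell^2/4$. If some $U_\ell$ vanishes, then $s_j=0$ for all $j\ge\ell$, and we are done.

Otherwise, increase $\vartheta<1$ so that $\vartheta(2\beta-1)>1$. For large $\ell$, \eqref{eq:loja} gives $U_\ell^\vartheta\le C(s_\ell+t_\ell^\vartheta)$. By concavity,
\[
C\big(U_\ell^{1-\vartheta}-U_{\ell+1}^{1-\vartheta}\big)\ge\frac{s_\ell^2}{s_\ell+t_\ell^\vartheta}\ge s_\ell-t_\ell^\vartheta .
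\]
Since $\sum t_\ell^\vartheta<\infty$, we get $\sum\|d_\ell\|<\infty$. So $x_\ell$ converges, and $s_\ell\to0$ gives the remaining claims.
\end{proof}

\section{Limits of a fixed number of inner steps}

\subsection{Sharpness of the summability condition}

The problem below satisfies all the hypotheses of \cite[Theorem 4.2]{BLPV}, except that ``Morse'' is replaced by ``Morse--Bott''. Let $\pi(x,y)=x$.

\begin{theorem}[The summability condition is necessary]\label{th:sharp}
There are semi-algebraic $C^3$ functions $f,g$ on $\RR^2\times\RR^4$ with the following properties.
\begin{itemize}
\item The function $f-\|x\|^2$ is bounded, and each $g_x$ is coercive with a $1$-Lipschitz gradient.
\item Every point of $\cC$ is Morse--Bott and has $\|y\|\le1$.
\item The nonzero eigenvalues of $H$ on $\cS$ are equal to $1$, so that we may take $\rho=1-\alpha_g$.
\end{itemize}
For each $\alpha_g\in(0,1)$ there are a nonempty open set $\Omega$ and numbers $\bar\alpha,\delta>0$ such that, for all $(x_0,y_0)\in\Omega$, all $\alpha_f\in(0,\bar\alpha]$ and all nondecreasing schedules:
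\begin{enumerate}
\item[(i)] if $\sum_\ell\rho^{2k_\ell}<\infty$, then $\dist((x_\ell,y_\ell),\cZ)\to0$;
\item[(ii)] if $\sum_\ell\rho^{2k_\ell}=\infty$, then
\[
\limsup_{\ell\to\infty}\dist(x_\ell,\pi(\cZ))\ge\delta,\qquad
\limsup_{\ell\to\infty}f(x_\ell,y_\ell)-\liminf_{\ell\to\infty}f(x_\ell,y_\ell)\ge\delta .
\]
\end{enumerate}
\end{theorem}

Every constant schedule falls under (ii), and $\delta$ depends neither on $k$ nor on $\alpha_f$. So the distance estimate of \cite[Theorem 4.2]{BLPV}, with stationarity understood as in \cite{AM}, is false for parametric Morse--Bott functions. The theorem also shows that the hypothesis on $f(\cZ\cap\cK)$ in Theorem~\ref{th:main}(iii) cannot be dropped.

The idea of the construction is as follows. The lower-level minimizers form a circle, parameterized by an angle $\theta$. The bias pushes $x$ off the unit circle by an amount of order $\rho^k$, and it also rotates $x$ at a speed of order $\rho^k$. Together, these two effects move $\theta$ at a speed of order $\rho^{2k}$. This drift raises $f$ along a continuum of stationary points. The iterates then descend through a region with no stationary point, and the cycle starts again.

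\subsection{Construction of the problem}

\paragraph{The lower level.}
Identify $\RR^2$ with $\CC$ and $\RR^4$ with $\CC^2$, and let $^*$ denote the conjugate transpose. Define a piecewise polynomial $C^3$ function $\omega$ on $[0,\infty)$ by $\omega'(0)=0$, $\omega(1)=0$ and
\[
\omega''=-1\ \text{ on }[0,\tfrac14],\qquad
\omega''(\tfrac12+\tfrac\xi4)=\tfrac12(3\xi-\xi^3)\ \text{ for }|\xi|\le1,\qquad
\omega''=1\ \text{ on }[\tfrac34,\infty).
\]
Then $|\omega''|\le1$ and $\omega(r)=(r-1)^2/2$ for $r\ge3/4$. The convex function $\omega'$ vanishes only at $0$ and $1$. Set
\[
\psi(x)=\frac{(1,x^2)}{\sqrt{1+|x|^4}},\qquad w=\psi(x)^*y,\qquad g(x,y)=\omega(|w|)+\tfrac12\|y-w\psi(x)\|^2 .
\]
The function $g$ is semi-algebraic and coercive in $y$. It is $C^3$, since $\omega(|w|)$ is a quadratic polynomial near $w=0$. The eigenvalues of $H$ are $\omega''(|w|)$, $\omega'(|w|)/|w|$, $1$ and $1$, where the quotient equals $-1$ at $w=0$. They all lie in $[-1,1]$.

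The critical points of $g_x$ are the nondegenerate saddle $y=0$ and the circle $\Gamma_x=\{\zeta\psi(x):|\zeta|=1\}$. On this circle the eigenvalues of $H$ are $1,0,1,1$. Thus $\cS=\{(x,y):y\in\Gamma_x\}$ is a smooth manifold of dimension $2+1$, and every point of $\cC$ is Morse--Bott.

Let $\cU=\{(x,y):\tfrac12<|x|<2,\ \dist(y,\Gamma_x)<\tfrac14\}$. On $\cU$ we have $g=e^2/2$, the point $P(x,y)=(w/|w|)\psi(x)$ is the projection of $y$ onto $\Gamma_x$, and
\begin{equation}\label{eq:explicit}
\cA^k(x,y)=P(x,y)+\rho^k\big(y-P(x,y)\big).
\end{equation}

\paragraph{Coordinates.}
For $x\ne0$, write $x=\exp(s-\mathrm it)$ with $s,t$ real, and put
\[
a=\tanh2s=\frac{|x|^4-1}{|x|^4+1},\qquad N(x)=\sqrt{|x|^{-2}+|x|^2},\qquad
\chi(x)=\frac{(x^{-1},x)}{N(x)}=\frac{|x|}x\,\psi(x).
\]
For $w\neq0$ and $y=(y^1,y^2)\in\CC^2$, define
\[
\theta(x,y)=\arg(\chi(x)^*y),\qquad
\nu(x,y)=\operatorname{Re}\Big[\frac{1+\mathrm i}2\,N(x)\exp(-\mathrm i\theta)\Big(xy^1-\frac{y^2}x\Big)\Big].
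\]
The linear form $y\mapsto xy^1-y^2/x$ vanishes on $\Gamma_x$. Hence, by \eqref{eq:explicit}, the map $\cA^k(x,\cdot)$ preserves $\theta$ and multiplies $\nu$ by $\rho^k$.

We now differentiate with $y$ held fixed, at a point $y=\exp(\mathrm i\theta)\chi(x)$ of $\Gamma_x$:
\begin{gather*}
\partial_s\theta=\operatorname{Im}\big((\partial_s\chi)^*\chi\big)=0,\qquad
\partial_t\theta=\operatorname{Im}\big((\partial_t\chi)^*\chi\big)=\frac{|x|^2-|x|^{-2}}{N(x)^2}=a,\\
\mathrm d_x\big(xy^1-y^2/x\big)=\frac{2\exp(\mathrm i\theta)}{N(x)}\,(\mathrm ds-\mathrm i\,\mathrm dt).
\end{gather*}
By smoothness, it follows that on $\cU$
\begin{equation}\label{eq:partials}
\partial_s\theta=O(e),\qquad\partial_t\theta=a+O(e),\qquad\partial_s\nu=1+O(e),\qquad\partial_t\nu=1+O(e).
\end{equation}

\paragraph{The upper level.}
Let $\kappa\in(0,1/16]$ be an absolute constant, to be fixed in Lemma~\ref{lem:alg}. Put
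\[
h(\theta)=\max(0,-\cos\theta)^4,\qquad\sigma=a-\kappa h(\theta),\qquad f_0=\tfrac12\sigma^2+\kappa\sin\theta-\kappa\nu .
\]
The function $f_0$ is semi-algebraic and $C^3$ on the open set $\{x\ne0,\ w\ne0\}$, which contains the compact set $\overline\cU$. Let $\Lambda$ be a semi-algebraic $C^3$ cutoff that equals $1$ on $\cU$ and has compact support in this open set. A product of piecewise polynomial functions of $|x|^2$, $|w|^2$ and $\|y\|^2$ will do. Define
\[
f=\Lambda f_0+(1-\Lambda)|x|^2 .
\]
The three properties listed in Theorem~\ref{th:sharp} now hold, and so does QC($c$) for every $c$.

With $\varepsilon=\kappa\rho^k\in(0,\kappa]$, we have $\varphi^k=\frac12\sigma^2+\kappa\sin\theta-\varepsilon\nu$ on $\cU$. Introduce
\[
\beta=\kappa\big(\cos\theta-\sigma h'(\theta)\big),\qquad u=\varepsilon-2(1-a^2)\sigma,\qquad v=\varepsilon-\beta a,\qquad M=\sqrt{\varepsilon^2+\sigma^2+(\beta a)^2}.
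\]
Since $\partial_sa=2(1-a^2)$, \eqref{eq:partials} gives
\begin{equation}\label{eq:grad}
-\partial_s\varphi^k=u+O(e),\qquad-\partial_t\varphi^k=v+O\big((|\beta|+\varepsilon)e\big).
\end{equation}

On $\cS$ we have $G=\lim_k\nabla_x\varphi^k$, by Lemma~\ref{lem:tube}(c). So a point of $\cS\cap\cU$ is stationary exactly when $\sigma=0$ and $\beta a=0$. If $\sigma=0$, then $\beta a=\kappa^2h(\theta)\cos\theta$, which vanishes only if $h(\theta)=0$. Therefore
\begin{equation}\label{eq:Z}
\cZ\cap\cU=\{(x,y)\in\cS:|x|=1,\ \cos\theta\ge0\}.
\end{equation}

\subsection{Drift along the minimizers}

The next inequality provides the leading term in the increment of $\theta+\sigma(\varepsilon-\sigma)/8$.

\begin{lemma}[Drift inequality]\label{lem:alg}
Put $D=2(1-a^2)u-\kappa h'(\theta)av$. If $\kappa$ is a small enough absolute constant, then
\[
av+\tfrac18(\varepsilon-2\sigma)D\ge\tfrac18M^2\qquad\text{for all }|a|\le3\kappa,\ \ 0\le\varepsilon\le\kappa,\ \ \theta\in\RR .
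\]
\end{lemma}

\begin{proof}
In this proof the constants in $O(\cdot)$ are absolute. We have $0\le h\le1$, $|h'|\le4|\cos\theta|$ and $|\sigma|\le4\kappa$. Thus $D=2(\varepsilon-2\sigma)+O(\kappa^2M)$. Also
\[
av=\varepsilon\sigma+\varepsilon\kappa h-\beta a^2\ge\varepsilon\sigma-\beta a^2 .
\]
Since $\varepsilon\sigma+\frac14(\varepsilon-2\sigma)^2=\frac14\varepsilon^2+\sigma^2$, the left-hand side in the lemma is at least
\[
\tfrac14\varepsilon^2+\sigma^2-\beta a^2-O(\kappa^2M^2).
\]
We claim that $-\beta a^2\ge(\beta a)^2-2\kappa\sigma^2$. If $\cos\theta\ge0$, then $a=\sigma$ and $0\le\beta\le\kappa$, which gives the claim. If $\cos\theta<0$, then $|\sigma h'|\le16\kappa|\cos\theta|\le|\cos\theta|$. Hence $-1\le\beta\le0$ and $-\beta a^2\ge(\beta a)^2$.

The left-hand side is therefore at least $(\frac14-O(\kappa))M^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Fix $\kappa$ as in Lemma~\ref{lem:alg}. Constants may now depend on $\kappa$ and $\alpha_g$. Let
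\[
\Omega=\{(x,y)\in\cU:|a|<3\kappa,\ e<r_0\}.
\]
We choose first $r_0$ and then $\bar\alpha$ small enough. Write $\alpha=\alpha_f$ and $\varepsilon_\ell=\kappa\rho^{k_\ell}$. Quantities without an index refer to step $\ell$, and $\Delta$ denotes the increment from $\ell$ to $\ell+1$.

\textbf{Step 1: increments.} Let $(x_\ell,y_\ell)\in\Omega$ and put $\gamma=\alpha/|x_\ell|^2\in[\alpha/2,2\alpha]$. The Euclidean metric is $|x|^2(\mathrm ds^2+\mathrm dt^2)$. Together with \eqref{eq:grad}, this gives $|\Delta x|\le C\alpha(M+e)$ and
\[
\Delta s=-\gamma\,\partial_s\varphi^{k_\ell}+O(|\Delta x|^2),\qquad\Delta t=-\gamma\,\partial_t\varphi^{k_\ell}+O(|\Delta x|^2).
\]
The inner loop preserves $\theta$. We lift $\theta_\ell$ to $\RR$ by continuity along the segment $[x_\ell,x_{\ell+1}]\times\{y_{\ell+1}\}$. By \eqref{eq:partials},
\[
\Delta\theta=a\,\Delta t+O(e|\Delta x|+|\Delta x|^2),\qquad\text{and in particular}\qquad|\Delta\theta|\le C\alpha .
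\]
Put $E=e^2+\alpha^2M^2$. Using $|a|(|\beta|+\varepsilon)\le2M$ and $\alpha eM\le E$, we obtain
\begin{equation}\label{eq:incr}
\begin{gathered}
\Delta a=2(1-a^2)\gamma\big(u+O(e+\alpha M^2)\big),\qquad\Delta\theta=\gamma av+O(E),\\
\Delta\sigma=\gamma D+O(\alpha e+E).
\end{gathered}
\end{equation}
Finally, $e_{\ell+1}\le\rho e+C|\Delta x|$, by \eqref{eq:explicit} and the Lipschitz continuity of $\psi$. For small $\alpha$, this yields
\begin{equation}\label{eq:eex}
e_{\ell+1}\le qe+C\alpha M,\qquad e_{\ell+1}^2\le qe^2+C\alpha^2M^2 .
\end{equation}

\textbf{Step 2: $\Omega$ is invariant.} Take $r_0$ and $\bar\alpha$ so small that the error added to $u$ in \eqref{eq:incr} is at most $\kappa/16$ in absolute value. If $a\ge2\kappa$, then $\sigma\ge\kappa$ and $u\le-\kappa/2$, so $a$ decreases. If $a\le-2\kappa$, then $u\ge\kappa$, so $a$ increases. Since $|\Delta a|\le C\alpha<\kappa$, the condition $|a|<3\kappa$ is preserved. By \eqref{eq:eex}, so is the condition $e<r_0$.

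Part (i) follows at this point. Take $c>1+\sup_\cU f$. For small $r_0$, every point of $\Omega$ is admissible, so \eqref{eq:descent} holds at every step. Summing it gives $G_\ell\to0$ and $e_\ell\to0$.

\textbf{Step 3: the angle tends to infinity.} Assume now that $\sum\varepsilon_\ell^2=\infty$. Let $W_\ell=\theta_\ell+\sigma_\ell(\varepsilon_\ell-\sigma_\ell)/8$. Then
\[
\Delta W=\Delta\theta+\tfrac18(\varepsilon-2\sigma)\Delta\sigma-\tfrac18(\Delta\sigma)^2+\tfrac18\sigma_{\ell+1}\Delta\varepsilon .
\]
Both $\varepsilon-2\sigma$ and $D$ are $O(M)$. Hence \eqref{eq:incr} and Lemma~\ref{lem:alg} give
\[
\Delta W\ge\tfrac\alpha{16}M^2-CE-|\Delta\varepsilon| .
\]
The schedule is monotone, so $\sum|\Delta\varepsilon|\le\kappa$. Summing the second inequality of \eqref{eq:eex} gives $\sum_{\ell<L}E_\ell\le C+C\alpha^2\sum_{\ell<L}M_\ell^2$. For small $\bar\alpha$, we conclude that
\[
W_L-W_0\ge\frac\alpha{32}\sum_{\ell<L}M_\ell^2-C\ge\frac\alpha{32}\sum_{\ell<L}\varepsilon_\ell^2-C .
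\]
The difference $W_\ell-\theta_\ell$ is bounded, so $\theta_\ell\to+\infty$.

\textbf{Step 4: oscillations.} On $\Omega$, the difference $f-\kappa\sin\theta$ lies between $-Cr_0$ and $8\kappa^2+Cr_0$, and $8\kappa^2\le\kappa/2$. The angle tends to infinity by steps of size at most $C\alpha$. For small $r_0$ and $\bar\alpha$, the upper and lower limits of $f(x_\ell,y_\ell)$ therefore differ by at least $\kappa$.

For the same reason, there is a constant $c_1>0$ such that, infinitely often, at least $c_1/\alpha$ consecutive iterates have $\theta_\ell\in[3\pi/4,5\pi/4]$ modulo $2\pi$. On this arc $h\ge1/4$. Let $\delta_1=\min(\kappa/8,\,c_1\kappa/100)$, and suppose that $|a_\ell|\le\delta_1$ for all large $\ell$. During each late passage through the arc, we then have $\sigma\le-\kappa/8$ and $u\ge\kappa/8$. By \eqref{eq:incr}, $\Delta a\ge\alpha\kappa/32$ at each of its steps. So $a$ increases by at least $c_1\kappa/32>2\delta_1$ over the passage, which is a contradiction.

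Hence $\limsup|a_\ell|\ge\delta_1$. The points $x_\ell$ remain in the compact subset $\{|a|\le3\kappa\}$ of the annulus $\{1/2<|x|<2\}$. By \eqref{eq:Z}, $\pi(\cZ)$ meets this annulus only in the circle $\{a=0\}$. This gives a lower bound on $\limsup\dist(x_\ell,\pi(\cZ))$ that is positive and independent of $\alpha$, the schedule and the initialization in $\Omega$.
\end{proof}

\begin{remark}[What is not covered]
Theorem~\ref{th:sharp} is a worst-case statement. We do not know whether a fixed large $k$ suffices for a generic $f$ when the minimizers are not isolated.

We also do not treat trajectories that jump between branches at a bifurcation, and Theorem~\ref{th:main} cannot hold there without further assumptions. Take $n=m=1$, $g(x,y)=\omega(|y|)-xy$ and $f(x,y)=x^2+y^2$. The set $\cS\setminus\cM$ consists of two fold points, at $|y|=1/2$. On the branch $y>1/2$,
\[
G=2\omega'(y)+\frac{2y}{\omega''(y)}\ge2\big(\omega'(y)+y\big)\ge2\omega'(\tfrac12)+1>0 .
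\]
The other branch is symmetric, so the stationary set is empty.
\end{remark}

\end{document}
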